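\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}

\begin{document}
\begin{frontmatter}
\title{Exact Volume of Zonotopes Generated by a Matrix Pair with Several Inputs: Generic Formulas and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhao gave a closed formula for the volume of the infinite-time zonotope generated by a stable matrix pair with one input and positive eigenvalues. We give a finite rational formula for almost every stable pair with real eigenvalues, of any signs and with any number of inputs. Both restrictions are needed. The volume is not differentiable throughout any neighbourhood of a pair with a non-real eigenvalue, and it is transcendental for some rational pairs with distinct positive eigenvalues. For one input and every stable spectrum, we show that a product formula still gives the volume up to factors depending only on the dimension $n$. For almost every pair, we also reduce the cost of the exact $N$-step volume from $\mathcal O(N^{n-1})$ to $\mathcal O(N^{\nu/2}\log^nN)$ real operations, where $\nu\le n/2$ counts the conjugate pairs of eigenvalues and constants depending on the pair are given.
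\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider the linear discrete-time system with bounded inputs
\[
x_{k+1}=Ax_k+Bu_k,\qquad \|u_k\|_\infty\le1,
\]
where $A\in\R^{n\times n}$, $n\ge2$, and $B=[b_1,\dots,b_r]\in\R^{n\times r}$. The volume of the region reached from the origin in $N$ steps measures how strongly the inputs act on the state. Up to a translation and a dilation by $2$, this region is the following zonotope.

\begin{defi}
The zonotope $E_N$ generated by $\{A,B\}$ is the sum of the segments $[0,p]$ over the columns $p$ of $P_N=[B,AB,\dots,A^{N-1}B]$. Its volume is $V_N$. If $A$ is stable (spectral radius below $1$), then $E_\infty$ is the closure of $\bigcup E_N$, and its volume is $V_\infty=\lim V_N$.
\end{defi}

We start from a classical result \cite{She}.

\begin{theorem}\label{t1}
$V_N$ is the sum of the absolute values of the $n\times n$ minors of $P_N$.
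\end{theorem}

Zhao \cite{Z1} evaluated this sum in $\mathcal O(N^{n-1})$ operations for general pairs, and in $\mathcal O(N)$ operations for one input and distinct positive eigenvalues $\lambda_i$. The main theorem of \cite{Z1} says that in the latter case, for stable $A$, the volume $V_\infty$ equals
\begin{equation}\label{Phi}
\Phi=|\det P_n|\prod_{i}\frac1{1-|\lambda_i|}\prod_{i<l}\frac1{|1-\lambda_i\overline{\lambda_l}|}.
\end{equation}
We have inserted moduli and conjugates for later use. The result is equivalent to Littlewood's identity for the sum of all Schur polynomials \cite[I.5]{Mac}. It was extended to repeated eigenvalues in \cite{Z2}, and to finite time and to $n$ negative eigenvalues in \cite{Z3}. In all these cases there is one input and the eigenvalues are real and of one sign.

In continuous time, volume formulas are known for integrators \cite{HH} and, as an integral, for one input \cite{HKH}. Areas of convex hulls of planar self-affine tiles are treated in \cite{KLSW}. For $n=2$, $r=1$ and a non-real eigenvalue $\lambda$, the area reduces to $\sum_g|\lambda^g-\overline\lambda{}^g|$. This sum is transcendental when $\lambda$ is algebraic and $\lambda/\overline\lambda$ is not a root of unity \cite{LOW,SW}. To our knowledge, two problems remain.

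\begin{prob}\label{p1}
With several inputs, or with eigenvalues of mixed signs or non-real eigenvalues, when does $V_\infty$ have a finite formula?
\end{prob}

\begin{prob}\label{p2}
For such pairs, can $V_N$ be computed exactly in far fewer than $N^{n-1}$ operations?
\end{prob}

Section 2 rewrites the volume in terms of time gaps. Section 3 contains the main result, Theorem \ref{t2}. On an explicit open set containing almost every pair with real eigenvalues, it gives $V_N$ in $\mathcal O(\log N)$ operations and, for stable $A$, a finite formula for $V_\infty$. Section 4 determines, among algebraic matrices $A$ with distinct eigenvalues in $(0,1)$, exactly those for which $V_\infty$ is algebraic for every algebraic $B$. Section 5 treats complex eigenvalues. It rules out a locally analytic formula, compares $V_\infty$ with $\Phi$ for every stable single-input pair, and lowers the exponent $n-1$ to at most $n/4$, apart from logarithms, for almost every pair. Section 6 gives two examples.

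``Almost every'' refers to Lebesgue measure. As in \cite{Z1}, complexity is measured in $N$ for a fixed pair. We count exact arithmetic operations and comparisons of real numbers. Finitely many constants depending only on the pair, such as its eigenvalues, are regarded as given.

\section{Volume in Terms of Time Gaps}

Let $\N=\{0,1,\dots\}$. List $n$ columns of $P_N$ by decreasing power of $A$, breaking ties by increasing input label. The list is determined by its labels $j\in\{1,\dots,r\}^n$, the gaps $g\in\N^{n-1}$ between consecutive powers, and the lowest power $k$. Let $\Omega$ be the set of all $(j,g)$ such that $j_i<j_{i+1}$ whenever $g_i=0$. Put $|g|=\sum g_i$ and
\[
\Delta_j(g)=\det[A^{g_1+\dots+g_{n-1}}b_{j_1},\dots,A^{g_{n-1}}b_{j_{n-1}},b_{j_n}].
\]
Theorem \ref{t1} becomes
\begin{equation}\label{sum}
V_N=\sum_{(j,g)\in\Omega}|\Delta_j(g)|\sum_{0\le k<N-|g|}|\det A|^k,\qquad
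V_\infty=\frac{\sum_\Omega|\Delta_j(g)|}{1-|\det A|}.
\end{equation}

We use two expressions for $\Delta_j(g)$. For linear maps $M_i$ of $\bigwedge^i\R^n$, set $\omega_1=b_{j_1}$ and $\omega_{i+1}=(M_i\omega_i)\wedge b_{j_{i+1}}$, and write $[M_1,\dots,M_{n-1}]_j=\omega_n\in\bigwedge^n\R^n=\R$. This bracket is linear in each $M_i$. If $A_i=\bigwedge^iA$ is the $i$-th compound matrix, then
\begin{equation}\label{br}
\Delta_j(g)=[A_1^{g_1},\dots,A_{n-1}^{g_{n-1}}]_j.
\end{equation}

Next suppose that $WAW^{-1}=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $|\lambda_1|\ge\dots\ge|\lambda_n|$, and write $WB=(\beta_{il})$. For a permutation $w$ put
\[
y_{w,i}=\lambda_{w(1)}\cdots\lambda_{w(i)},\quad \pi_i=\lambda_1\cdots\lambda_i,\quad
c_{w,j}=\frac{\sgn w}{\det W}\prod_i\beta_{w(i)j_i}.
\]
With the notation $y_w^g=\prod_{i<n}y_{w,i}^{g_i}$, expansion of the determinant gives
\begin{equation}\label{exp}
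\Delta_j(g)=\sum_wc_{w,j}\,y_w^g.
\end{equation}
When $\pi_i$ is real we write $\varepsilon_i=\sgn\pi_i$.

Near a matrix with simple eigenvalues, $W$ can be chosen analytically, with real rows for real eigenvalues and conjugate rows for conjugate ones. The map $(A,B)\mapsto(\lambda,\beta)$ is then a submersion. Null sets of parameters $(\lambda,\beta)$ therefore give null sets of pairs.

\section{Analytic Computation for Matrix $A$ with Real Eigenvalues}

\subsection{A lemma on the signs of the determinants}

\begin{defi}
The pair $\{A,B\}$ is regular if $|\lambda_1|>\dots>|\lambda_n|>0$ and the infinite matrix $W[B,AB,\dots]$ has no vanishing minor, of any order, on consecutive rows.
\end{defi}

A regular pair has real eigenvalues. Put
\[
\kappa=\max_i|\lambda_{i+1}/\lambda_i|<1,\qquad D_j(g)=\Delta_j(g)/\pi^g.
\]
For an integer $K\ge1$, let $\bar g_i=\min(g_i,K)$, and let $\Omega_K$ be the finite set of $(j,g)\in\Omega$ with all $g_i\le K$. The next lemma is a several-variable form of the usual dominant root argument for linear recurrences.

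\begin{lemma}\label{l1}
(a) For a regular pair, every sufficiently large $K$ satisfies
\begin{equation}\label{test}
\min_{\Omega_K}|D_j(g)|>2\kappa^K\max_j\sum_w|c_{w,j}|.
\end{equation}
This finite test implies
\begin{equation}\label{sign}
\sgn\Delta_j(g)=\sgn\Delta_j(\bar g)\prod_i\varepsilon_i^{g_i-\bar g_i}\qquad\text{for all }(j,g)\in\Omega.
\end{equation}

(b) The regular pairs form an open set, which contains almost every pair with real eigenvalues. If $A$ has distinct positive eigenvalues, then $\{A,B\}$ is regular for almost every $B$ and, when $r=1$, for every $B$ with $\det P_n\ne0$.
\end{lemma}

\textbf{Proof.} (1) Assume $|\lambda_1|>\dots>|\lambda_n|>0$ and put $x_{w,i}=y_{w,i}/\pi_i$. If $w$ preserves $\{1,\dots,i\}$ then $x_{w,i}=1$, and otherwise $|x_{w,i}|\le\kappa$. Hence $D_j(g)=\sum_wc_{w,j}x_w^g$ extends to the compact set $\overline\Omega$ obtained by allowing $g_i=\infty$. The extension is jointly continuous in $g$ and the pair.

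At a point of $\overline\Omega$, cut $\{1,\dots,n\}$ into intervals after each $i$ with $g_i=\infty$. Only the permutations that preserve every interval contribute, so
\[
D_j(g)=\frac1{\det W}\prod_{\text{intervals }I}
\frac{\det\big(\beta_{aj_l}\lambda_a^{k_l}\big)_{a,l\in I}}{\prod_{l\in I}\lambda_l^{k_l}},
\qquad k_l=\sum_{l\le i<\max I}g_i.
\]
By the definition of $\Omega$, the pairs $(k_l,j_l)$ with $l\in I$ are distinct. Each numerator is thus a minor of $W[B,AB,\dots]$ on consecutive rows. Conversely, every such minor occurs as a numerator, up to sign and a monomial in $\lambda$. So the pair is regular if and only if $D$ has no zero on $\overline\Omega$. By compactness, regularity is an open condition and implies $\inf_\Omega|D|>0$. This gives \eqref{test} for large $K$.

(2) Either $x_w^g=x_w^{\bar g}$, or both numbers have modulus at most $\kappa^K$. Hence $|D_j(g)-D_j(\bar g)|\le2\kappa^K\sum_w|c_{w,j}|$. Under \eqref{test}, the numbers $D_j(g)$ and $D_j(\bar g)$ have the same sign, which is \eqref{sign}.

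(3) Fix distinct positive eigenvalues and a minor that takes $n_l$ columns from input $l$. Divide its rows into groups of sizes $n_l$. Set $\beta_{il}=1$ if row $i$ is in group $l$, and $\beta_{il}=0$ otherwise. Up to sign, the minor becomes a product of generalized Vandermonde determinants with distinct positive nodes, which are nonzero by Descartes' rule. Each of the countably many minors is therefore a nonzero polynomial in $\beta$, and hence also in $(\lambda,\beta)$. This proves both almost-everywhere statements. For $r=1$, each minor is one such Vandermonde determinant times a product of entries $\beta_{i1}$, and these are nonzero when $\det P_n\ne0$. \qed

\subsection{The volume formula}

Define
\[
R_i(g,z)=\begin{cases}A_i^{g_i},&g_i<K,\\ A_i^K(I-\varepsilon_izA_i)^{-1},&g_i=K.\end{cases}
\]

\begin{theorem}\label{t2}
Let $\{A,B\}$ be a regular pair with any number of inputs. Let $K\ge1$ satisfy \eqref{sign}; for instance, take the first $K$ that passes \eqref{test}.

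(a) If $A$ is stable, then
\begin{equation}\label{main}
V_\infty=\frac1{1-|\det A|}\sum_{(j,g)\in\Omega_K}\big|[R_1(g,1),\dots,R_{n-1}(g,1)]_j\big|.
\end{equation}
Near the pair, $V_\infty$ is a single rational function, with rational coefficients, of the entries of $A$ and $B$.

(b) Whether or not $A$ is stable,
\begin{equation}\label{gf}
\sum_{N\ge1}V_Nz^N=\sum_{(j,g)\in\Omega_K}
\frac{\sgn\Delta_j(g)\,z^{|g|+1}[R_1(g,z),\dots,R_{n-1}(g,z)]_j}{(1-z)(1-|\det A|z)},
\end{equation}
and $V_N$ can be computed in $\mathcal O(\log N)$ operations.
\end{theorem}

\textbf{Proof.} (1) Fix $(j,g)\in\Omega_K$. The elements of $\Omega$ that truncate to it are the $(j,g+h)$ with $h\in\N^{n-1}$ supported on $\{i:g_i=K\}$. By \eqref{sign}, \eqref{br} and multilinearity,
\[
\sum_h|\Delta_j(g+h)|z^{|h|}=\sgn\Delta_j(g)\,[R_1(g,z),\dots,R_{n-1}(g,z)]_j.
\]
Substitution in \eqref{sum} gives \eqref{gf}. For stable $A$ the geometric series converge at $z=1$, which gives \eqref{main}.

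(2) Choose $K$ satisfying \eqref{test}. This inequality persists near the pair. So do the signs of $\det A$, of the $\pi_i$, and of the $\Delta_j(g)$ on $\Omega_K$. Thus \eqref{main} is locally one rational function.

(3) Since \eqref{gf} is rational in $z$, the sequence $V_N$ eventually obeys a fixed linear recurrence. Repeated squaring of its companion matrix gives the complexity bound. \qed

In the setting of \cite{Z1}, all the determinants have one sign. Then $K=1$ satisfies \eqref{sign}, and \eqref{main} has a single term, whose value is $\Phi$.

\section{Volume for Exceptional Input Matrices}

We now ask whether ``almost every $B$'' can be replaced by ``every $B$''. By a geometric progression we mean a set $\{aq^e:e\in\Z\}$ with $a>0$ and $0<q<1$.

\begin{theorem}\label{t3}
(a) Let $A$ be stable, and let some power $A^m$, $m\ge1$, be diagonalizable with all eigenvalues in a geometric progression. Then, for every $B$, the volume $V_\infty$ is a finite sum of multiple geometric series. It is algebraic whenever $A$ and $B$ have algebraic entries.

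(b) Let $A$ have algebraic entries and $n$ distinct eigenvalues in $(0,1)$ that lie in no geometric progression. Then $V_\infty$ is transcendental for some $B\in\R^{n\times n}$ with algebraic entries. One example is
\[
A=\mathrm{diag}\Big(\frac12,\frac13,\frac14\Big),\qquad
B_0=\begin{bmatrix}1&0&1\\1&1&0\\0&1&-1\end{bmatrix}.
\]
\end{theorem}

In (b) the volume combines four values of Hecke--Mahler series, so the known transcendence of a single value (see \cite{BL}) does not suffice. We adapt the method of Bell, Diller and Jonsson \cite{BDJ}, which builds on \cite{CZ}.

We need two results on $S$-units \cite{Ev}, \cite[Ch.~6]{EG}. Let $F\subset\R$ be a number field. Normalize its absolute values so that the product formula holds and $|\cdot|_{v_0}$ is the usual one. Let $S$ be a finite set of places containing the infinite ones, and put $H(x)=\prod_v\max(1,|x_1|_v,\dots,|x_m|_v)$.

\begin{itemize}
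\item[(U1)] Up to a common factor, $x_1+\dots+x_m=0$ has finitely many solutions in $S$-units with no vanishing proper nonempty subsum.
\item[(U2)] For $m\ge1$, $S'\subset S$ and $\eta>0$ there is $c>0$ such that all $S$-integers $x_1,\dots,x_m$ with no vanishing nonempty subsum satisfy
\[
\prod_{v\in S'}\Big|\sum_ix_i\Big|_v\cdot\prod_i\prod_{v\in S}|x_i|_v\ \ge\ c\,H(x)^{-\eta}\prod_{v\in S'}\max_i|x_i|_v.
\]
\end{itemize}

\textbf{Proof of (a).} The pair $\{A^m,P_m\}$ generates the same $E_\infty$, so assume $m=1$. By \eqref{exp}, $\Delta_j(g)$ is a positive multiple of $\sum_wc_wq^{\ell_w(g)}$, where the $c_w$ are real and the $\ell_w$ are integer linear forms.

We claim that the set where such a sum has a given sign is a finite Boolean combination of integer linear inequalities. Discard zero coefficients and choose $L$ with $q^L\sum|c_w|<\min|c_w|$. Where all exponents differ by at least $L$, the term with the least exponent decides the sign. The remaining points lie on finitely many sets $\ell_w-\ell_{w'}=e$, on each of which two terms merge. Induction on the number of terms proves the claim.

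A subset of $\N^{n-1}$ of this kind is a finite disjoint union of sets $u_0+\N u_1+\dots+\N u_s$, with $u_i\in\N^{n-1}$ and $u_1,\dots,u_s$ linearly independent \cite{GS,Ito}. On each piece, $\sum|\Delta_j(g)|$ equals
\[
\pm\sum_wc_{w,j}\,y_w^{u_0}\prod_{i=1}^s(1-y_w^{u_i})^{-1}.
\]
Now apply \eqref{sum}. \qed

\textbf{Proof of (b).} (1) \emph{Reduction to a double series.} There are three consecutive eigenvalues, renamed $\lambda_1>\lambda_2>\lambda_3$, for which $p=\lambda_1/\lambda_2$ and $q=\lambda_2/\lambda_3$ are multiplicatively independent. By the Gelfond--Schneider theorem, $\theta=\log p/\log q$ is transcendental. Take $W$ real algebraic, and let $WB$ be $B_0$ on these three coordinates and the identity on the others. Then $WE_\infty$ is the product of a three-dimensional body and intervals of algebraic length. So assume that $n=3$, $A$ is diagonal and $B=B_0$.

A nonzero determinant with two columns from one input has the form $\pm(\lambda_i^a\lambda_l^{a'}-\lambda_i^{a'}\lambda_l^a)\lambda_h^b$ with $a>a'$. These determinants contribute an algebraic number to the volume. The others are
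\[
\det[A^ab_1,A^bb_2,A^cb_3]=\lambda_1^c\lambda_2^a\lambda_3^b\,(1-p^{a-c}q^{b-c}).
\]
The sign does not change on $c\le\min(a,b)$ or on $c\ge\max(a,b)$, so these regions also contribute algebraic numbers. Put $(s,t)=(a-c,c-b)$ when $a>c>b$, and $(s,t)=(c-a,b-c)$ when $b>c>a$. Define
\[
m_1=\lambda_1^{s+t}\lambda_3^t,\quad m_2=\lambda_1^t\lambda_2^{s+t},\quad
m_3=\lambda_1^s\lambda_3^{s+t},\quad m_4=\lambda_2^{s+t}\lambda_3^s.
\]
Both $m_1-m_2$ and $m_3-m_4$ have the sign of $\ell(s,t)=s\theta-t$. The two remaining regions therefore contribute $(1-\det A)^{-1}\sum_{s,t\ge1}|u(s,t)|$, where $u=m_1-m_2+m_3-m_4$. Since $\sum_{s,t\ge1}u$ is algebraic, it suffices to prove that
\[
\alpha=\sum_{1\le t<\theta s}u(s,t)
\]
is transcendental.

Suppose that $\alpha$ is algebraic. Choose $F$ and $S$ so that $\alpha$ is an $S$-integer and all $\lambda_i$ and $1-m_l(1,0)$ are $S$-units. Below, $C$ denotes constants depending only on these data.

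(2) \emph{Approximation.} Let $t_k/s_k$ be the convergents of $\theta$. Put $\mathbf v_k=(s_k,t_k)$ and $z_l=m_l(\mathbf v_k)$. Take $k$ large and even, so that $\ell(\mathbf v_k)>0$, and set
\[
\Gamma_k=\prod_{l=1}^4(1-z_l)\sum_{t_k/s_k<t/s<\theta}u(s,t)>0.
\]
The sum of $m_l$ over $1\le t\le st_k/s_k$ equals
\[
\frac{\sum_{t=1}^{t_k}m_l(\lceil ts_k/t_k\rceil,t)}{(1-m_l(1,0))(1-z_l)}.
\]
Subtracting these sums, with their signs, from $\alpha$ shows that $\Gamma_k$ is an $S$-integer with $|\Gamma_k|_v\le e^{Cs_k}$ for $v\in S$. By the product formula, $\Gamma_k\ge e^{-Cs_k}$.

The vectors $\mathbf v_k,\mathbf v_{k+1}$ form a basis of $\Z^2$. The points summed in $\Gamma_k$ are the $a\mathbf v_k+b\mathbf v_{k+1}$ with $b\ge1$ and $a\ge a_k(b)$, where
\[
a_k(b)=1+\lfloor b\,|\ell(\mathbf v_{k+1})|/\ell(\mathbf v_k)\rfloor\in[1,b].
\]
Summing over $a$ gives
\begin{equation}\label{Gam}
\Gamma_k=\sum_{b\ge1}\sum_{l=1}^4\ \sum_{I\subset\{1,2,3,4\}\setminus\{l\}}(-1)^{l+1+|I|}\,
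m_l\big(a_k(b)\mathbf v_k+b\mathbf v_{k+1}\big)\prod_{i\in I}z_i.
\end{equation}
Each $b$ contributes $32$ terms of modulus at most $\lambda_1^{bs_{k+1}}$. The lower bound on $\Gamma_k$ therefore forces $s_{k+1}\le Cs_k$. Pass to a subsequence on which $s_{k+1}/s_k\to\tau\ge1$ and each $a_k(b)$ is eventually a constant $a(b)$.

(3) \emph{Separation of the $m_l$.} Identify the multiplicative group generated by the $\lambda_i$ with $\Z^d$. Here $d\ge2$, and each $m_l$ is an integer $d\times2$ matrix $M_l$. At least one of $M_2,M_4$ has rank $2$, since otherwise $d=1$. Denote its index by $*$, and put $\mathbf e=(1,\theta)^T$.

If $M$ is an integer matrix and $M\mathbf e\in\R M_*\mathbf e$, then $M=\rho M_*$ with $\rho$ rational. Indeed, the components of $Mx\wedge M_*x$ are integer quadratic forms that vanish at $\mathbf e$, and hence vanish identically. So $Mx$ is a multiple of $M_*x$ for every $x$, and the multiple is constant by linearity.

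For $l\ne*$, the equality $M_l=\rho M_*$ is impossible. It would give $m_l=m_*^\rho$, so $\rho>0$. Evaluation at $(1,0)$ and $(0,1)$ would give two relations among the $\log\lambda_i$, with these coefficient vectors:
\[
\begin{array}{c|ll}
(*,l)=(2,1)&(1,-\rho,0)&(1-\rho,-\rho,1)\\
(2,3)&(1,-\rho,1)&(-\rho,-\rho,1)\\
(2,4)&(0,1-\rho,1)&(-\rho,1-\rho,0)\\
(4,1)&(1,-\rho,-\rho)&(1,-\rho,1)\\
(4,3)&(1,-\rho,1-\rho)&(0,-\rho,1)
\end{array}
\]
The case $(4,2)$ is the case $(2,4)$ with $1/\rho$. In each row the vectors are independent, which contradicts $d\ge2$. Hence $M_l\mathbf e$ and $M_*\mathbf e$ are linearly independent for $l\neq *$.

(4) \emph{Terms that cannot cancel.} Let $\mu_b$ be the modulus of the term $(b,*,\emptyset)$ in \eqref{Gam}. We claim that there is $b_0$ such that, for $b\ge b_0$, the ratio of this term to any other fixed term $(b',l,I)$ is not constant on an infinite set of $k$.

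A constant ratio means that
\[
M_*(a(b)\mathbf v_k+b\mathbf v_{k+1})-M_l(a(b')\mathbf v_k+b'\mathbf v_{k+1})-M_I\mathbf v_k
\]
is constant, where $M_I=\sum_{i\in I}M_i$. Dividing by $s_k$ and passing to the limit gives
\[
(a(b)+b\tau)M_*\mathbf e-(a(b')+b'\tau)M_l\mathbf e=M_I\mathbf e.
\]
If $l\ne*$, the left side has norm at least $b\operatorname{dist}(M_*\mathbf e,\R M_l\mathbf e)$. This is impossible for large $b$, and it fixes $b_0$.

If $l=*$, then $M_I=\rho M_*$ by step (3). So the rational vector
\[
(a(b)-a(b')-\rho)\mathbf v_k+(b-b')\mathbf v_{k+1}
\]
is constant. Its image under $\ell$ tends to $0$, so the vector is zero. Thus $b=b'$ and $\rho=0$. This forces $I=\emptyset$, because every $z_i<1$. The claim follows.

(5) \emph{The contradiction.} Fix $b>b_0$ and then $T\ge b$. Let $x_0=-\Gamma_k$, and let $x_1,\dots,x_{32T}$ be the terms of \eqref{Gam} with first index at most $T$. All but $x_0$ are $S$-units. For large $k$,
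\[
\Big|\sum x_i\Big|\le64\lambda_1^{Ts_k},\qquad H(x)\le e^{CTs_k}.
\]
Partition the terms into minimal vanishing subsums and a remainder with no vanishing subsum. Pass to a subsequence on which the partition is fixed.

Apply (U2) to the remainder, with $S'=\{v_0\}$ and $\eta=1/T$. For large $k$, each of its terms has modulus at most $e^{Cs_k}\lambda_1^{Ts_k}$, with $C$ independent of $T$. But $\Gamma_k$, $\mu_{b_0}$ and $\mu_b$ are all at least $e^{-Cbs_k}$. So for $T$ large, none of these three terms lies in the remainder.

By (U1) and step (4), a minimal vanishing subsum containing $\pm\mu_b$ or $\pm\mu_{b_0}$ must contain $x_0$. All three terms therefore lie in one part. Let $J$ be this part with $x_0$ removed, so that $\sum_Jx_i=\Gamma_k$. Apply (U2) to $J$ with $S'=S$ and $\eta=1/T$. For large $k$,
\[
e^{Cs_k}\ge\prod_{v\in S}\max_{i\in J}|x_i|_v=\prod_{v\in S}\max_{i\in J}|x_i/\mu_b|_v
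\ge\frac{\mu_{b_0}}{\mu_b}\ge\lambda_1^{-(b-b_0)s_k}.
\]
Since $C$ does not depend on $b$, this is false for large $b$. \qed

\section{Volume for Matrix $A$ with Complex Eigenvalues}

For almost every $A$ the eigenvalues are simple and nonzero, and only conjugate eigenvalues have equal moduli. For such $A$, call an index $i<n$ \emph{angular} if $\lambda_{i+1}=\overline{\lambda_i}$, and \emph{radial} otherwise. For radial $i$ the number $\pi_i$ is real.

\subsection{Absence of a locally analytic formula}

\begin{theorem}\label{t4}
Every neighbourhood of a stable pair with a non-real eigenvalue contains a pair at which $V_\infty$ is not differentiable.
\end{theorem}

\textbf{Proof.} (1) Perturb the pair so that its spectrum is as above and all $\beta_{i1}\ne0$. Keep $W$ and $B$ fixed. Let the argument $\phi$ of one conjugate pair $\lambda_m,\lambda_{m+1}$ range over a small closed interval $J\subset(0,\pi)$. Choose an integer $h\ge1$ so that $\sin h\phi$ vanishes in the interior of $J$.

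Take $j=(1,\dots,1)$ and $g_m=h$. Put $g_i=1$ at the other angular indices and $g_i=2M$ at the radial ones. Divide \eqref{exp} by $|\pi^g|$, which does not depend on $\phi$. If $w$ fails to preserve $\{1,\dots,i\}$ for some radial $i$, then its term and the $\phi$-derivative of that term tend to $0$ uniformly as $M\to\infty$. The other terms add up to a nonzero constant times
\[
\prod_{i\text{ angular}}\big(\lambda_i^{g_i}-\overline{\lambda_i}{}^{g_i}\big)/|\lambda_i|^{g_i}.
\]
So the normalized determinant converges in $C^1(J)$ to a nonzero multiple of $\sin h\phi$. For large $M$ it has a simple zero $\phi_0$ inside $J$.

(2) By Theorem \ref{t1}, $V_\infty=\sum_f|f(\phi)|$, where $f$ runs over the minors. A minor whose highest power of $A$ is $k$ satisfies $\sup_J|f''|=\mathcal O(k^2|\lambda_1|^k)$, so $\sum_f\sup_J|f''|<\infty$. For every $f$,
\[
|f(\phi_0+t)|+|f(\phi_0-t)|-2|f(\phi_0)|\ge-t^2\sup_J|f''|.
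\]
For the minor found in (1), the left side is $2|f'(\phi_0)t|+\mathcal O(t^2)$. The symmetric second difference of $V_\infty$ at $\phi_0$ is therefore not $o(t)$, which excludes differentiability. \qed

\subsection{The product formula as a two-sided estimate}

\begin{theorem}\label{t5}
For $r=1$ and every stable $A$,
\[
(4n)^{-n/2}\,\Phi\le V_\infty\le9^n\,\Phi.
\]
Both bounds are optimal up to a factor $C^n$, with $C$ absolute.
\end{theorem}

\textbf{Proof.} (1) By continuity, assume that the eigenvalues are distinct. In this proof only, order them by increasing modulus. Put $f_i=(1-\lambda_iz)^{-1}$. In the Hardy space $H^2$ of the unit disc, $\langle h,f_i\rangle=h(\overline{\lambda_i})$. Orthonormalizing the $f_i$ gives the classical Takenaka--Malmquist functions
\[
e_i=\sqrt{1-|\lambda_i|^2}\,\Theta_if_i=\sum_ke_{ik}z^k,\qquad
\Theta_i=\prod_{l<i}\frac{z-\overline{\lambda_l}}{1-\lambda_lz}.
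\]
Let $G$ be the sum of the moduli of the $n\times n$ minors of $(e_{ik})$. The Gram determinant of the $f_i$ is Cauchy's determinant $\prod_{i<l}|\lambda_i-\lambda_l|^2/\prod_{i,l}(1-\lambda_i\overline{\lambda_l})$, which also governs the controllability ellipsoid \cite{Z4}. Each minor of $[B,AB,\dots]$ is $\det P_n/\prod_{i<l}(\lambda_l-\lambda_i)$ times the corresponding minor of $(\lambda_i^k)$. Hence
\begin{equation}\label{G}
V_\infty=\Phi\,G\prod_i\Big(\frac{1-|\lambda_i|}{1+|\lambda_i|}\Big)^{1/2}.
\end{equation}

(2) The function $(1-|\lambda_i|^2)\Theta_if_i^2$ has mean modulus $1$ on the unit circle. It is orthogonal to $e_1,\dots,e_{i-1}$, and its inner product with $e_i$ is $(1-|\lambda_i|^2)^{-1/2}$. So every function in $e_i+\mathrm{span}(e_1,\dots,e_{i-1})$ reaches at least this modulus on the circle. Choosing points $\zeta_1,\dots,\zeta_n$ of the circle one at a time, we obtain
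\[
\prod_i(1-|\lambda_i|^2)^{-1/2}\le|\det(e_i(\zeta_l))|\le n^{n/2}G.
\]
The second inequality follows from the Cauchy--Binet formula and Hadamard's inequality. With \eqref{G} this gives the lower bound.

(3) Put $T_i=(1-|\lambda_i|)^{-1}$, $L_i=T_1+\dots+T_i$ and $L_0=0$. On the circle $|z|=R=1+1/(2T_i)$ we have $1-|\lambda_l|R\ge1/(2T_l)$ for $l\le i$. The $l$-th factor of $\Theta_i$ has modulus at most $(R-|\lambda_l|)/(1-|\lambda_l|R)\le1+2T_l/T_i$ there. Since $R^2\ge2^{1/T_i}$ and $e^4<2^6$, Parseval's identity gives
\[
\sum_k|e_{ik}|^2\,2^{k/T_i}\le e^{4L_i/T_i}\frac{1-|\lambda_i|^2}{1-|\lambda_i|^2R^2}\le2\cdot2^{6L_i/T_i}.
\]
Define $\delta_k=\max_iT_i^{-1}\min(1,2^{(6L_i-k)/T_i})$. The last estimate gives $\sum_k|e_{ik}|^2/\delta_k\le3T_i$. Since the $T_i$ are nondecreasing,
\[
\sum_k\delta_k\le\sum_i\frac1{T_i}\Big(\sum_{6L_{i-1}\le k<6L_i}1+\sum_{k\ge6L_i}2^{(6L_i-k)/T_i}\Big)\le9n.
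\]
By Cauchy--Schwarz, Cauchy--Binet and Hadamard,
\[
G^2\le\det\Big(\sum_k\frac{e_{ik}\overline{e_{lk}}}{\delta_k}\Big)\frac{(\sum_k\delta_k)^n}{n!}\le(27e)^n\prod_iT_i.
\]
As $27e<81$, the upper bound follows from \eqref{G}.

(4) Positive eigenvalues give $V_\infty=\Phi$. Now let $A$ be $x$ times the cyclic shift, with $0<x<1$, and let $B$ be the first unit vector. Then $E_\infty$ is a box of volume $|\det P_n|(1-x^n)^{-n}$, and
\[
\frac{V_\infty}\Phi=\Big(\frac{(1+x^n)(1-x)}{(1-x^n)(1+x)}\Big)^{n/2}.
\]
This tends to $n^{-n/2}$ as $x\to1$. \qed

\subsection{A lemma on small determinants}

With non-real eigenvalues, the normalized determinants need not stay away from zero. The next lemma replaces step (1) of Lemma \ref{l1}. Its proof is a sublevel estimate in the spirit of van der Corput's lemma and the Tur\'an--Nazarov inequality \cite{Naz}.

\begin{lemma}\label{l2}
For almost every pair there is $C$ such that $|\Delta_j(g)|\ge(2+|g|)^{-C}|\pi^g|$ on $\Omega$.
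\end{lemma}

\textbf{Proof.} (1) Write each real parameter among $(\lambda,\beta)$ as $\pm e^t$, and each conjugate pair as $e^{t\pm\mathrm it'}$. It suffices to fix the signs and let these coordinates $t_1,\dots,t_p$ range over a cube. Put $d=2+|g|$. The $n$ columns are distinct, so the terms of \eqref{exp} are distinct monomials in $(\lambda,\beta)$. Therefore
\[
F_0:=\frac{\Delta_j(g)}{c_{\mathrm{id},j}\pi^g}=1+\sum_{w\ne\mathrm{id}}\pm e^{\omega_w\cdot t},\qquad\omega_w\ne0.
\]
In each coordinate, the frequencies have modulus at most $2d$, and they all lie in $\Z$ or all lie in $\mathrm i\Z$.

(2) Consider one variable, in a fixed bounded interval. Let $f=1+\sum_{l=1}^ma_le^{\omega_lt}$, with $m<n!$, arbitrary complex $a_l$, and nonzero frequencies of this kind. We show that, for $0<\delta\le1/2$, the set $|f|<\delta^{n!}$ has measure $\mathcal O(d\delta)$.

Put $f_0=f$ and $f_l=f_{l-1}-f_{l-1}'/\omega_l$, so that $f_m=1$. At a point of the set, take the least $l$ with $|f_l|\ge\delta^{m-l}$. Then $l\ge1$, $|f_{l-1}|<\delta^{m-l+1}$ and $|f_{l-1}'|\ge\delta^{m-l}/2$. So the real or imaginary part $\varphi$ of $f_{l-1}$ satisfies $|\varphi|<\delta^{m-l+1}$ and $|\varphi'|\ge\delta^{m-l}/4$. On an interval where $\varphi$ is monotone, such points have measure at most $8\delta$. There are $\mathcal O(d)$ such intervals, because $\varphi$ is a trigonometric polynomial or a Laurent polynomial in $e^t$ of degree at most $2d$.

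(3) Let $F_i$ be the sum of the terms of $F_0$ that do not involve $t_1,\dots,t_i$, so that $F_p=1$. If $|F_0|<\delta^{p\,n!}$, then $|F_{i-1}|<\delta^{n!}|F_i|$ for some $i$. Apply (2) to $F_{i-1}/F_i$ in the variable $t_i$. By Fubini's theorem, the set $|F_0|<\delta^{p\,n!}$ has measure $\mathcal O(d\delta)$.

Take $\delta=d^{-n-1}$. There are $\mathcal O(d^{n-2})$ elements of $\Omega$ for each $d$, so these measures are summable. By the Borel--Cantelli lemma, at almost every point a bound of the required form holds with finitely many exceptions. At almost every point no $\Delta_j(g)$ vanishes, and increasing $C$ removes the exceptions. \qed

\subsection{Finite-time computation method}

\begin{theorem}\label{t6}
For almost every pair $\{A,B\}$, stable or not, $V_N$ can be computed exactly in $\mathcal O(N^{\nu/2}\log^nN)$ operations, where $\nu\le n/2$ is the number of conjugate pairs of non-real eigenvalues. The eigendecomposition and the constant of Lemma \ref{l2} are regarded as given.
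\end{theorem}

\textbf{Proof.} (1) Let $Q_i=A_i/|\pi_i|$, and let $U_i$ be the spectral part of $Q_i$ belonging to the eigenvalues of modulus $1$. The powers of both matrices are bounded, and $Q_i^k-U_i^k$ decays exponentially. For radial $i$, the matrix $U_i$ has rank $1$ and $U_i^{k+1}=\varepsilon_iU_i^k$ for $k\ge1$. For angular $i$ it has rank $2$.

By Lemma \ref{l2} there is $K=\mathcal O(\log N)$ with the following property. For $|g|<N$, the sign of $\Delta_j(g)/|\pi^g|=[Q_1^{g_1},\dots,Q_{n-1}^{g_{n-1}}]_j$ is unchanged when $Q_i$ is replaced by $U_i$ at every index with $g_i\ge K$. Call these indices long, and write $g_i=K+h_i$ for them. There are $\mathcal O(\log^{n-1}N)$ truncations $(j,\bar g)$. It suffices to compute the contribution of one of them to \eqref{sum} in $\mathcal O(N^{\nu/2}\log N)$ operations.

(2) We split the angular variables in half, as in the meet-in-the-middle method \cite{HS}. Suppose there are $\nu'\ge1$ long angular indices, and let $m$ be the $\lceil\nu'/2\rceil$-th of them. Put $H=N$ if $\nu'$ is even and $H=\lceil\sqrt N\rceil$ if it is odd. Write $h_m=h'+Hh''$ with $0\le h'<H$.

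Let $\xi$ consist of $h'$ and the angular $h_i$ with $i<m$. Let $\eta$ consist of $Hh''$ and the angular $h_i$ with $i>m$. All entries are below $N$, so each of $\xi,\eta$ takes $\mathcal O(N^{\nu'/2})$ values. The product $U_m^{Hh''}U_m^{K+h'}$ passes through the plane $\operatorname{im}U_m$. Hence
\[
\sgn\Delta_j(g)=\sgn\langle\mathbf p(\xi),\mathbf q(\eta)\rangle\prod_{i\text{ long radial}}\varepsilon_i^{h_i},
\]
with vectors $\mathbf p(\xi),\mathbf q(\eta)\in\R^2$ that cost $\mathcal O(\log N)$ operations each. If $\nu'=0$, the same holds with empty $\xi,\eta$ and constant vectors.

(3) Multiply this sign by the expansion \eqref{exp} and fix $w$. Put $L=N-1-|\bar g|$ and $d=L-|\xi|-|\eta|$. Only $d\ge0$ contributes. Summing over the long radial $h_i$ and the index $k$ of \eqref{sum} gives the complete homogeneous symmetric polynomial of degree $d$ in the numbers
\[
1,\qquad|\det A|,\qquad\varepsilon_iy_{w,i}\quad(i\text{ long radial}).
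\]
Let $Z$ be the matrix with these $s$ nonzero numbers on the diagonal, ones just above it, and zeros elsewhere. The polynomial is the $(1,s)$ entry of $Z^{d+s-1}=Z^{L+s-1-|\xi|}Z^{-|\eta|}$. The contribution is therefore a sum of $\mathcal O(1)$ expressions
\[
\sum_{|\xi|+|\eta|\le L}\sgn\langle\mathbf p(\xi),\mathbf q(\eta)\rangle\,\varphi(\xi)\psi(\eta),
\]
where each value of $\varphi$ and $\psi$ costs $\mathcal O(\log N)$ operations.

(4) Sort the nonzero vectors $\mathbf p(\xi)$ by direction. For each $\eta$, those with positive inner product form a circular interval, as do those with negative inner product. Binary search locates both intervals. Process the $\eta$ by decreasing $|\eta|$, and insert $\varphi(\xi)$ into a binary tree of partial sums as soon as $|\xi|\le L-|\eta|$. Each insertion and each interval sum costs $\mathcal O(\log N)$ operations. This gives the required bound. \qed

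\section{Numerical Examples}

Both examples are evaluated exactly by hand.

\begin{example}
Two inputs and eigenvalues of opposite signs:
\[
A=\begin{bmatrix}1/2&0\\0&-1/4\end{bmatrix},\qquad B=\begin{bmatrix}1&1\\1&5\end{bmatrix}.
\]
\end{example}

All the $\Delta_j(g)$ are positive except $\Delta_{(2,1)}(2)=-1/16$, so $K=3$ satisfies \eqref{sign}. The labels $(1,1)$, $(2,2)$, $(1,2)$ and $(2,1)$ contribute $6/5$, $6$, $46/5$ and $17/8$ to the sum in \eqref{main}. Since $|\det A|=1/8$, we obtain $V_\infty=741/35$.

\begin{example}
A stable pair with $n=3$, $r=1$ and $\det P_3\ne0$. The eigenvalues are real and nonzero, of any signs, and $x=\lambda_2/\lambda_1$ and $y=\lambda_3/\lambda_2$ have modulus at most $1/3$.
\end{example}

Here $g_1,g_2\ge1$, and
\[
D_j(g)/c_{\mathrm{id},j}=1-x^{g_1}-y^{g_2}+x^{|g|}y^{g_2}+x^{g_1}y^{|g|}-(xy)^{|g|}\ge20/81.
\]
So the pair is regular and $K=1$ satisfies \eqref{sign}. The single term of \eqref{main} simplifies to
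\[
V_\infty=\frac{|\det P_3|\,(1-\varepsilon_1\varepsilon_2\det A)}
{(1-|\det A|)\prod_i(1-\varepsilon_1\lambda_i)\prod_{i<l}(1-\varepsilon_2\lambda_i\lambda_l)}.
\]
For positive eigenvalues this is $\Phi$.

\section{Conclusions}

In every dimension and for any number of inputs, $V_\infty$ is locally rational at almost every stable pair with real eigenvalues, and at no stable pair with a non-real eigenvalue. The exceptional pairs with real eigenvalues include rational pairs of transcendental volume. For almost every pair, the exact finite-time volume costs at most $N^{n/4}$ operations, apart from logarithmic factors.

The cut-off $K$ and the complexity constants depend on the pair, and we claim no bound polynomial in $n$. We also leave open whether the factor $9^n$ in Theorem \ref{t5} can be replaced by $1$.

\end{document}
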